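# Privacy of Averaged Noisy Stochastic Gradient Descent: More Digits, More Privacy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler and Talwar proved that, for smooth convex losses on a bounded domain, the privacy loss of the last iterate of Noisy-SGD stops growing after a burn-in period. They asked whether averaged iterates enjoy a similar guarantee. We show that they do not, however short the memory of the average. For an exponential moving average with any decay rate, the worst-case privacy loss is *exactly* that of publishing every iterate.

Up to a constant factor, the same loss already occurs for linear losses on the $\ell_1$ ball, where the attacker simply counts the nonzero coordinates of the model. We also determine the cost at finite precision: an average with window $h$, reported to $p$ bits, leaks as much as $\Theta(hp)$ iterations once this exceeds the burn-in period. On the Euclidean ball, in contrast, the privacy loss of the exact average converges. Thus the diameter of the domain, which controls the last iterate, cannot control an average.

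## 1 Introduction

Noisy-SGD is the standard algorithm for learning under differential privacy (DP). Its classical analysis charges for each of its $T$ iterations [BST14, ACG+16]. Altschuler and Talwar [AT22] showed that for smooth convex losses on a bounded convex set, the last iterate need only be charged for a fixed number $\bar T$ of iterations, however long the algorithm runs.

The released model, however, is often not the last iterate. Utility theorems are usually stated for an average, and private training pipelines commonly release an exponential moving average [DBH+22, SGM+22]. Under composition this choice is free. Whether averaging is compatible with convergent privacy was left open in [AT22, §6].

**Question 1.1.** *What is the privacy loss of a weighted average of the iterates?*

One should not expect much of the uniform average, which weights the whole history equally. A moving average looks far more promising. With decay rate $10^{-100}$, it is within $10^{-100}$ diameters of the last iterate.

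**Question 1.2.** *Does an average with a short memory have a convergent privacy loss?*

We answer Question 1.2 negatively and give matching upper and lower bounds on the cost of averaging.

### 1.1 Previous approaches and limitations

**Upper bounds that concern one iterate.** Convergent bounds were first proved for strongly convex losses [CYS21, YS22]. The convex result of [AT22, ABT24] builds on Privacy Amplification by Iteration [FMTT18]. It has since been sharpened in the $f$-DP framework [BSA24] and extended to less regular losses [AD23, CL24, BFG25]. These analyses use fresh noise to mask the discrepancy between two runs. A running average receives noise only through the projected iterates, and the projection can remove that noise entirely in most directions.

**Lower bounds that use non-convex or time-varying losses.** A non-convex loss can be designed to record the training history in the final model [Ann24, SNG+24]; see also [CBP24]. For convex losses, the closest result we know is that of Feldman, Koren and Talwar [FKT20, §6]. They construct a prescribed sequence of losses for which the uniform average is much less private than the last iterate. Their example does not address short-memory averages or repeated sampling from a fixed dataset.

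### 1.2 Contributions

We work in the setting of [AT22]. Each of $n$ records defines a convex, $M$-smooth loss that is $L$-Lipschitz on a convex set $\mathcal K$ of diameter at most $D$. For a stepsize $\eta\le 2/M$, the iterates are
$$\omega_t=\Pi_{\mathcal K}\big[\omega_{t-1}-\eta\,(G_t+\mathcal N(0,\sigma^2I))\big],\qquad t=1,\dots,T,$$
where $G_t$ is the mean gradient over a fresh uniformly random batch of size $b$. The burn-in period is $\bar T:=\lceil Dn/(L\eta)\rceil$. Given public weights $w_t$, we release
$$A_\rho:=\sum_{t=1}^T w_t\,\omega_t+\rho\,\eta\sigma\,\xi,\qquad \xi\sim\mathcal N(0,I).$$

The last term models finite precision. When $\rho=2^{-p}$, the average is reported to $p$ bits below the scale of one step's noise. The case $\rho=0$, or $p=\infty$, is the exact average. The *exponential moving average* (EMA) with decay $\lambda\in(0,1)$ has $w_t=(1-\lambda)\lambda^{T-t}$ and window $h:=1/(1-\lambda)$. We omit its public term $\lambda^T\omega_0$.

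**Theorem 1.3 (Informal statement of main result).** *For a large range of parameters, the EMA with window $h$ and precision $p\le\infty$ is $(\varepsilon,\delta)$-DP for*
$$\varepsilon\lesssim\frac{L}{n\sigma}\sqrt{\min\{T,\ \bar T+hp\}\,\log(1/\delta)}.\tag{1.1}$$
*Conversely, there are linear losses on the $\ell_1$ ball for which $(\varepsilon,\delta)$-DP requires*
$$\varepsilon\gtrsim\frac{L}{n\sigma}\sqrt{\min\{T,\ hp\}\,\log(1/\delta)}.\tag{1.2}$$

The formal statements are Theorems 3.1 and 4.1. If $hp\lesssim\bar T$, the guarantee of [AT22] carries over. Otherwise the two bounds match up to a constant, and each further bit of precision costs another window of iterations. In the lower bound the optimizer behaves well: with high probability, every iterate is within $O(\eta\sigma\log d)$ of the minimizer.

**Discussion of extensions.**

- *Exact tightness of composition* (§5.1). For every choice of parameters and every $\lambda\in(0,1)$, the exact EMA has the same worst-case DP and Rényi DP guarantees as the entire trajectory. With full batches, every exact average whose weights are all nonzero, including the uniform average, has worst-case Rényi loss exactly $2\alpha L^2T/(n\sigma)^2$.
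- *Damped updates* (§5.2). Suppose each update keeps a fraction $\lambda>0$ of the previous iterate. Then even the last iterate has no amplification.
- *The Euclidean ball* (§5.3). Here the exact EMA satisfies (1.1) with $p$ logarithmic in the dimension and the other parameters, and independent of $T$. On the $\ell_1$ ball, the loss keeps growing for a number of iterations polynomial in the dimension.

**Discussion of assumptions.**

- *Upper bound.* As in [AT22], we use Privacy Amplification by Sampling. This requires $\sigma\gtrsim L/b$ and restricts the Rényi order for small batches.
- *Lower bound.* The $\ell_1$ example needs dimension $d=\operatorname{poly}(T/\delta)$ and noise $L/b\le\sigma\lesssim L/\sqrt{\log d}$. It allows arbitrarily small stepsizes. The result of §5.1 places no restriction on the parameters, but uses a purpose-built domain.
- *Precision.* Theorem 1.3 takes $h\ge2$ and $p\gtrsim\log(h\log d)$. We prove no lower bound for the inherited term $\bar T$.

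### 1.3 Techniques

**Upper bound on privacy.** We pay by composition for the recent iterates, which are visible at the given precision. The preceding $\bar T$ steps erase the influence of the earlier state. The old iterates' direct contribution to the average is hidden by the output noise.

**Lower bound on privacy.** It is familiar in optimization that averaging destroys sparsity, because the support of an average is typically the union of the supports. The point for privacy is that *this union ignores the sizes of the weights*.

We push the iterates toward a vertex of the $\ell_1$ ball. The projection is a soft-thresholding, which zeroes all the other coordinates except a few with exceptionally large noise. These few change at every step. Their number depends on the strength of the push, and hence on the data. The support size of the average is therefore an unweighted sum of $T$ informative counts.

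To analyze this sum, we couple the algorithm to a monotone scalar recursion. Each count turns out to have sensitivity and fluctuations proportional to $\sqrt{\log d}$. These factors cancel, which gives a bound that is tight up to a constant.

### 1.4 Other related work

Storing the history in separate coordinates is the idea behind the pathological regularizer of [SNG+24, §4.3]. Our §5.1 uses the same idea, but a convex projection does the recording and the losses are unchanged. Mironov [Mir12] showed that the low-order bits of a floating-point noise sampler can break DP. The leakage studied here has a different source: the sampler is ideal, and more accurate arithmetic makes the leakage worse.

### 1.5 Organization

Section 2 collects background. Sections 3 and 4 prove the two halves of Theorem 1.3. Section 5 gives the extensions, and Section 6 lists open questions. Appendix A contains one deferred proof.

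## 2 Preliminaries

**Notation.** An *instance* consists of a compact convex set $\mathcal K$ of diameter at most $D$, in any dimension, a point $\omega_0\in\mathcal K$, and a family of convex $M$-smooth losses on the ambient space whose gradients have norm at most $L$ on $\mathcal K$. Datasets are adjacent if they differ in one record. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Put
$$a:=\frac{L}{n\sigma},\qquad \Delta:=\frac{D}{\eta\sigma},\qquad\text{so that}\quad\bar T=\lceil\Delta/a\rceil .$$
In all proofs we measure lengths in units of $\eta\sigma$. The domain then has diameter at most $\Delta$, and
$$x_t=\Pi_{\mathcal K}[x_{t-1}-G_t/\sigma+Z_t],\qquad Z_t\sim\mathcal N(0,I),\qquad A_\rho=\sum_tw_tx_t+\rho\xi .$$

### 2.1 Differential privacy and Rényi differential privacy

An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on adjacent datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Iterating this inequality, for datasets that differ in $k$ records,
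$$P(E)\le e^{k\varepsilon}\big(P'(E)+k\delta\big).\tag{2.1}$$
The algorithm is $(\alpha,\varepsilon)$-RDP if the Rényi divergence on adjacent datasets satisfies $\mathcal D_\alpha(P\|P')\le\varepsilon$. This implies $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

We use the standard post-processing, joint quasi-convexity and adaptive composition properties of $\mathcal D_\alpha$ [AT22, §2.2]. We also use the formula $\mathcal D_\alpha(\mathcal N(u,\rho^2I)\|\mathcal N(u',\rho^2I))=\alpha\|u-u'\|^2/(2\rho^2)$ and the weak triangle inequality [Mir17], which gives
$$\mathcal D_\alpha(P\|P')\le\tfrac32\,\mathcal D_{2\alpha}(P\|Q)+\mathcal D_{2\alpha}(Q\|P')\qquad(\alpha\ge2).\tag{2.2}$$

### 2.2 Privacy amplification

Set $\bar\alpha:=\infty$ if $b>n/10$, and $\bar\alpha:=\frac1{20}(b\sigma/L)^2\log(n/b)$ otherwise.

**Lemma 2.1 (Amplification by sampling).** *If $\sigma\ge8\sqrt2L/b$, then one step from a fixed point is $(\alpha,200\alpha a^2)$-RDP for $1<\alpha\le2\bar\alpha$.*

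*Proof.* For a fixed batch, the step is $(\alpha,\alpha z)$-RDP for all $\alpha$, where $z=2L^2/(b\sigma)^2\le1/64$. This suffices if $q:=b/n>1/10$. Otherwise, the subsampling theorem of [BDRS18] gives $(\alpha,13q^2z\alpha)$-RDP for $\alpha<\log(1/q)/(4z)$. Its hypotheses, namely $q,z\le0.1$ and $\log(1/q)\ge3z(2+\log_2(1/z))$, hold here. ∎

**Lemma 2.2 (Amplification by iteration; [AT22, Proposition 3.2]).** *Suppose two runs use the same dataset in steps $\tau+1,\dots,\tau+m$, and arbitrary datasets before. Then their laws at time $\tau+m$ have Rényi divergence of order $\alpha$ at most $\alpha\Delta^2/(2m)$.*

## 3 Upper bound on privacy

**Theorem 3.1 (Privacy upper bound for averages).** *Let $\sigma\ge8\sqrt2L/b$ and $2\le\alpha\le\bar\alpha$. For every instance, all weights, every $\rho\ge0$ and every integer $R\ge1$, the release $A_\rho$ is $(\alpha,\varepsilon)$-RDP for*
$$\varepsilon\lesssim\alpha a^2\min\Big\{T,\ \bar T+R+\Big(\frac{\bar T}{\rho}\sum_{t\le T-R}|w_t|\Big)^2\Big\},$$
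*with the convention $0/0=0$. In particular, for the EMA with $h\ge2$ and $\rho\le1/h$,*
$$\varepsilon\lesssim\alpha a^2\min\{T,\ \bar T+h\log(1/\rho)\}.$$

Write $T'$ for the last minimum. Converting to DP at the order $\alpha=1+\sqrt{\log(1/\delta)/(a^2T')}$ gives (1.1) whenever this order lies in $[2,\bar\alpha]$.

*Proof.* The bound $\alpha a^2T$ follows from Lemma 2.1 and composition. So assume $\tau:=T-R-\bar T\ge1$. Let $P,P'$ be the output laws on adjacent datasets $\mathcal X,\mathcal X'$. Let $Q$ be the output law of a hybrid run that uses $\mathcal X$ for the first $\tau$ steps and $\mathcal X'$ afterwards.

The runs behind $P$ and $Q$ differ in only $R+\bar T$ steps. By composition,
$$\mathcal D_{2\alpha}(P\|Q)\lesssim\alpha a^2(R+\bar T).$$

For the runs behind $Q$ and $P'$, Lemma 2.2 bounds the order-$2\alpha$ divergence at time $T-R$ by $\alpha\Delta^2/\bar T$. By the Markov property, the same bound holds for the vector of the last $R$ iterates.

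Condition on this vector, and put $W:=\sum_{t\le T-R}|w_t|$. In either run, the output is now a mixture of Gaussians with covariance $\rho^2I$. All their means lie in one translate of the set $\sum_{t\le T-R}w_t\mathcal K$, whose diameter is at most $\Delta W$. Quasi-convexity and composition give
$$\mathcal D_{2\alpha}(Q\|P')\le\alpha\Delta^2/\bar T+\alpha\Delta^2W^2/\rho^2 .$$
The first claim follows from (2.2) and $\Delta\le a\bar T$.

For the EMA with $\rho>0$, take $R=\lceil h\log(\bar T/\rho)\rceil$. Then $W\le\lambda^R\le\rho/\bar T$, and
$$R\le1+h\log(\bar T/h)+h\log(h/\rho)\le1+\bar T+2h\log(1/\rho).\qquad∎$$

## 4 Lower bound on privacy

For nonnegative weights, let $S(\zeta):=\#\{t:w_t>\zeta\}$.

**Theorem 4.1 (Privacy lower bound on the $\ell_1$ ball).** *There are universal constants $c,C>0$ for which the following holds. Let the weights and $\rho$ be nonnegative, let $0<\delta\le c$, and suppose*
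$$d\ge(T/\delta)^{20},\qquad D\ge4\eta\sigma\log d,\qquad L/b\le\sigma\le cL/\sqrt{\log d}.$$
*Suppose also that*
$$H:=\frac{S(4\rho\log d)^2}{S(\rho)}\ \ge\ \max\{C\log(1/\delta),\ \delta/a^2\}.$$
*Let $\mathcal K\subset\mathbb R^{d+1}$ be the $\ell_1$ ball of diameter $D$, and initialize at a vertex. Then there are $L$-Lipschitz linear losses for which $A_\rho$ is not $(\varepsilon,\delta)$-DP for any*
$$\varepsilon\le c\min\big\{a\sqrt{H\log(1/\delta)},\ \log(1/\delta)\big\}.$$

For an exact average, $H$ is the number of positive weights. For the EMA with $h\ge2$ and $\zeta<1/h$,
$$S(\zeta)=\min\Big\{T,\Big\lceil\frac{\log(1/(h\zeta))}{\log(1/\lambda)}\Big\rceil\Big\},\qquad\log(1/\lambda)\asymp1/h .$$
Hence $H\asymp\min\{T,h\log(1/\rho)\}$ whenever $\rho\le(4h\log d)^{-2}$. This gives (1.2).

The rest of this section proves Theorem 4.1. Put $\beta:=\sqrt{2\log d}$. By taking $c$ small, we may assume that $\beta$ exceeds any fixed constant and that $\sigma(\beta+2)\le L/2$. We use two facts about a standard Gaussian $Z$ and $z\ge0$: the tail bound $\mathbb P[|Z|>z]\le e^{-z^2/2}$, and the hazard-rate bound
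$$z\le-\tfrac{d}{dz}\log\mathbb P[|Z|>z]\le z+1.\tag{4.1}$$

### Step 1: Construction

Index the coordinates by $0,\dots,d$. In our units the ball has radius $r=\Delta/2\ge\beta^2$, and we start from $x_0=re_0$.

An ordinary record has loss $-\sigma(\beta+2)\langle e_0,\omega\rangle$. A marked record has loss $-(\sigma(\beta+2)+L/2)\langle e_0,\omega\rangle$. Let $\mathcal X^k$ be the dataset whose first $k$ records are marked, and write $\mathbb P_k,\mathbb E_k$ for the run on it. If batch $t$ contains $I_t$ marked records, then
$$x_t=\Pi_{\mathcal K}\big[x_{t-1}+(\beta+2+JI_t)e_0+Z_t\big],\qquad J:=\frac{L}{2b\sigma}\le\frac12 .$$
The attacker computes
$$N:=\#\{j\ge1:\ |(A_\rho)_j|>2\beta\rho\}.$$

### Step 2: Reduction to a scalar recursion

For $v\in\mathbb R$, let $\theta_t(v)$ be the unique solution $\theta$ of
$$\sum_{j=1}^d\big(|Z_{t,j}|-\theta\big)_+=\theta+v,\tag{4.2}$$
and let $\Psi_t(v)\ge0$ be the common value of the two sides. The function $\theta_t(\cdot)$ is nonincreasing, so $\Psi_t$ is nondecreasing. Define
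$$U_0=0,\qquad V_t=U_{t-1}-\beta-2-JI_t-Z_{t,0},\qquad U_t=\Psi_t(V_t),\tag{4.3}$$
and abbreviate $\theta_t=\theta_t(V_t)$. We will see that $\theta_t$ is the threshold used by the projection, and that $U_t$ is the mass of $x_t$ outside coordinate $0$.

To model the attacker's count, take independent standard Gaussians $\xi_{t,j}$ and set
$$N_t(v):=\#\Big\{j\ge1:\ |Z_{t,j}|>\theta_t(v),\ \ w_t\big(|Z_{t,j}|-\theta_t(v)\big)+\rho\,\xi_{t,j}>2\beta\rho\Big\},$$
$$\hat N:=\sum_{t:\,w_t>\rho}N_t(V_t).$$
Each function $N_t$ is nondecreasing.

**Lemma 4.2 (Stability of the recursion).** *For every $k$ and $t$:*

1. $\mathbb E_ke^{U_t}\le2$.
2. $\mathbb P_k[U_1,\dots,U_t>0]\le2^{-t}$.
3. *The count $\nu_t:=\#\{j\ge1:|Z_{t,j}|>\theta_t\}$ satisfies $\|\nu_t\|_{L^4}\lesssim\beta$.*

*Proof.* Let $Z_t^*=\max_{j\ge1}|Z_{t,j}|$. If $U_t>0$, then $\theta_t<Z_t^*$. Since $U_t=V_t+\theta_t$, it follows that
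$$U_t\le(U_{t-1}+Y_t)_+,\qquad Y_t:=Z_t^*-\beta-2-Z_{t,0}.$$
A union bound gives $\mathbb P[Z_t^*>\beta+y]\le e^{-\beta y}$ for $y\ge0$. Hence $\mathbb Ee^{Z_t^*-\beta}\le2$, and $\mathbb Ee^{Y_t}\le2e^{-3/2}\le1/2$. Therefore $\mathbb Ee^{U_t}\le1+\frac12\mathbb Ee^{U_{t-1}}$, which proves (1). The event in (2) implies $Y_1+\dots+Y_t>0$, so (2) follows from Markov's inequality applied to $e^{Y_1+\dots+Y_t}$.

For (3), sort the values $|Z_{t,j}|$, $j\ge1$, as $z_1\ge\dots\ge z_d$, and let $\chi(z)=-\log\mathbb P[|Z|>z]$. The variables $\chi(|Z_{t,j}|)$ are independent standard exponentials. By memorylessness, for $1\le i<d$,
$$E_i:=\sum_{j\le i}\big(\chi(z_j)-\chi(z_{i+1})\big)$$
is distributed as a sum of $i$ independent standard exponentials. If $\nu_t>i$, then (4.1) gives
$$U_t\ge\sum_{j\le i}(z_j-z_{i+1})\ge \frac{E_i}{1+Z_t^*}.$$
Consequently,
$$\mathbb P[\nu_t>i]\le\mathbb P[E_i\le i/2]+\mathbb P[(1+Z_t^*)U_t>i/2].$$
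The first term is $e^{-\Omega(i)}$. Summing against $i^3$ yields $\|\nu_t\|_{L^4}\lesssim1+\|1+Z_t^*\|_{L^8}\|U_t\|_{L^8}\lesssim\beta$. ∎

**Lemma 4.3 (Coupling).** *For every $k$, the output noise can be coupled to the $\xi_{t,j}$ so that $\mathbb P_k[N\ne\hat N]\le\delta$.*

*Proof.* For $j\ge1$, let $t(j)$ be the time at which $|Z_{t,j}|$ is largest. Take $\operatorname{sign}(Z_{t(j),j})\,\xi_{t(j),j}$ as coordinate $j$ of $\xi$. Given the run, these are independent standard Gaussians, as required.

Consider the following events, in which $j$ ranges over $1,\dots,d$.

- (i) All $|Z_{t,j}|$ and $|\xi_{t,j}|$ are at most $1.1\beta$.
- (ii) No $j$ has $|Z_{t,j}|>0.75\beta$ at two different times.
- (iii) $U_t\le\beta^2$ for all $t$.
- (iv) $\sum_j(|Z_{t,j}|-0.95\beta)_+>\beta^2$ for all $t$.

By union bounds and Lemma 4.2(1), the first three fail with probabilities at most $2Td^{-0.21}$, $T^2d^{-1/8}$ and $2Td^{-2}$, respectively. For (iv), the number of $j$ with $|Z_{t,j}|>0.96\beta$ is binomial with mean at least $d^{0.07}$. A Chernoff bound shows that (iv) fails with probability at most $T\exp(-d^{0.07}/8)$. The total failure probability is $O(T^2d^{-1/8})\le\delta$.

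Assume that all four events hold. By (iii), (iv) and (4.2), we have $\theta_t>0.95\beta$ for all $t$. We claim that
$$x_{t,0}=r-U_t,\qquad x_{t,j}=\operatorname{sign}(Z_{t,j})\big(|Z_{t,j}|-\theta_t\big)_+\quad(j\ge1).\tag{4.4}$$
Recall that if soft-thresholding a point at a nonnegative level produces a vector of $\ell_1$ norm $r$, then that vector is the point's projection onto $\mathcal K$. We argue by induction, soft-thresholding the point to be projected in step $t$ at level $\theta_t$.

- Coordinate $0$ equals $r-V_t$, and becomes $r-V_t-\theta_t=r-U_t\ge0$.
- If $x_{t-1,j}=0$, then coordinate $j$ equals $Z_{t,j}$, and becomes the value in (4.4).
- If $x_{t-1,j}\ne0$, then $|x_{t-1,j}|\le0.15\beta$ by (i), and $|Z_{t,j}|\le0.75\beta$ by (ii). The coordinate has magnitude below $\theta_t$ and becomes $0$, which again agrees with (4.4).

The resulting vector has $\ell_1$ norm $r$ by (4.2). This proves (4.4).

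Thus coordinate $j\ge1$ can be nonzero only at time $t(j)$, and its magnitude then is at most $0.15\beta$. If it is never nonzero, or if $w_{t(j)}\le\rho$, then $|(A_\rho)_j|\le1.25\beta\rho$ and neither count includes $j$. Otherwise, since $|\xi_{t(j),j}|\le1.1\beta$, the condition $|(A_\rho)_j|>2\beta\rho$ is exactly the condition in the definition of $N_{t(j)}$. Hence $N=\hat N$. ∎

### Step 3: Bounding the fluctuations

**Lemma 4.4.** *For every $k$ there is $s\lesssim\beta\sqrt{S(\rho)}$ such that $\operatorname{Var}_k(\hat N)\le s^2$ and*
$$\mathbb P_k[\hat N\le\mathbb E_k\hat N-y]\le e^{-y^2/(2s^2)}\qquad\text{for all }y>0.$$

*Proof.* We decompose $\hat N$ into sums of independent variables and recombine them with Hölder's inequality, as in [Jan04].

For $1\le m\le t$, let $N_t^{(m)}$ be the count at time $t$ when (4.3) is restarted from $0$ at time $t-m$, with the same randomness. Set $N_t^{(0)}=0$ and $X_t^{(m)}=N_t^{(m)}-N_t^{(m-1)}$. Then $N_t(V_t)=\sum_{m\le t}X_t^{(m)}$. By monotonicity $X_t^{(m)}\ge0$, and this variable depends only on steps $t-m+1,\dots,t$.

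If the recursion restarted at time $t-m$ returns to $0$ before time $t$, it agrees from then on with the one restarted a step later. So $\mathbb P[X_t^{(m)}\ne0]\le2^{1-m}$ by Lemma 4.2(2). Cauchy–Schwarz and Lemma 4.2(3) give
$$\|X_t^{(m)}\|_{L^2}\lesssim\beta\,2^{-m/4}.$$

For each residue $i$ modulo $m$, let $B_{m,i}$ be the sum of $X_t^{(m)}$ over the times $t\ge m$ with $t\equiv i$ and $w_t>\rho$. Its terms are independent and nonnegative. Let $s_{m,i}^2$ be the sum of their second moments. Then $\operatorname{Var}B_{m,i}\le s_{m,i}^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have
$$\log\mathbb Ee^{-u(B_{m,i}-\mathbb EB_{m,i})}\le u^2s_{m,i}^2/2\qquad(u\ge0).$$

By Cauchy–Schwarz over the residues,
$$s:=\sum_{m,i}s_{m,i}\lesssim\sum_{m\ge1}\sqrt{mS(\rho)}\,\beta\,2^{-m/4}\lesssim\beta\sqrt{S(\rho)}.$$
Since $\hat N=\sum_{m,i}B_{m,i}$, Minkowski's inequality gives the variance bound. Hölder's inequality with exponents $s/s_{m,i}$ gives $\log\mathbb Ee^{-u(\hat N-\mathbb E\hat N)}\le u^2s^2/2$, which implies the tail bound. ∎

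### Step 4: Separating the means

**Lemma 4.5.** *If $1\le k\le1/a$, then $\mathbb E_0\hat N-\mathbb E_k\hat N\gtrsim\beta\,ka\,S(4\rho\log d)$.*

Note that $1/a\le n$, so the dataset $\mathcal X^k$ exists.

*Proof.* Run (4.3) on $\mathcal X^0$ and $\mathcal X^k$ with the same Gaussians. By monotonicity, $U_t$ and $V_t$ are never larger in the second run. So every time $t$ contributes a nonnegative amount to the difference of means. It remains to show that each $t$ with $w_t>4\rho\log d=2\beta^2\rho$ contributes $\Omega(\beta ka)$.

Fix such a $t$, and let $f(v)=\mathbb EN_t(v)$. We first show that
$$f(3-\beta)-f(-\beta)\gtrsim\beta.\tag{4.5}$$
By (4.2) we have $\theta_t(-\beta)\ge\beta$, so $f(-\beta)\le d\,\mathbb P[|Z|>\beta]\le1$.

Next, define $z_*$ by $d\,\mathbb P[|Z|>z_*]=\beta$. For large $\beta$ we have $\beta-1\le z_*\le\beta$. By (4.1),
$$\mathbb E\sum_{j\ge1}(|Z_{t,j}|-z_*)_+\le\beta/z_*\le1.1 .$$
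So with probability at least $0.45$ this sum is at most $2\le z_*+3-\beta$, which forces $\theta_t(3-\beta)\le z_*$.

Now consider the indices $j$ with $|Z_{t,j}|>z_*+1/\beta$ and $\xi_{t,j}\ge0$. By (4.1), their number is binomial with mean at least $\beta/(2e^2)$. It is at least half its mean with probability at least $0.9$. When $\theta_t(3-\beta)\le z_*$, all these indices are counted by $N_t(3-\beta)$, because $w_t/\beta>2\beta\rho$. Thus $f(3-\beta)\gtrsim\beta$, proving (4.5).

Let $F(v)=\mathbb Ef(v-Z_{t,0})$, and let $\varphi$ be the standard Gaussian density. Since $f$ is nondecreasing, for $v\in[-\beta-3,-\beta]$ we have
$$F'(v)=\int\varphi(v-v')\,df(v')\ge\varphi(6)\big(f(3-\beta)-f(-\beta)\big)\gtrsim\beta .$$
Let $U$ denote $U_{t-1}$ in the run on $\mathcal X^0$. It is independent of the count $I_t$ for $\mathcal X^k$, and $\mathbb P[U\le2]\ge1/2$ by Lemma 4.2(1). The contribution of time $t$ is therefore at least
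$$\mathbb E\big[F(U-\beta-2)-F(U-\beta-2-JI_t)\big]\gtrsim\beta\,\mathbb E\min\{JI_t,1\}.$$

Finally, $\mathbb E[JI_t]=ka/2$. The hypergeometric variable $I_t$ has variance at most its mean, so $\mathbb E(JI_t)^2\le\frac{ka}2(J+\frac{ka}2)\le\frac{ka}2$. The inequality $\min\{x,1\}\ge x-x^2/4$ now gives $\mathbb E\min\{JI_t,1\}\ge3ka/8$. ∎

### Step 5: Putting the bounds together

Let $E$ be the event that $N\le\frac12(\mathbb E_0\hat N+\mathbb E_k\hat N)$. For $1\le k\le1/a$, Lemmas 4.3–4.5 and Chebyshev's inequality give
$$\mathbb P_0[E]\le\delta+e^{-\Omega(k^2a^2H)},\qquad\mathbb P_k[E]\ge1-\delta-O\Big(\frac1{k^2a^2H}\Big).$$

Put $\ell=\log(1/\delta)$ and $k=\big\lceil C_1\sqrt{\ell/(a^2H)}\big\rceil$, for a large constant $C_1$. This choice satisfies $ka\le1$. Indeed, if $k=1$ then $a\le b/n\le1$. Otherwise $ka\le2C_1\sqrt{\ell/H}\le1$, since $H\ge C\ell$.

With this choice, $\mathbb P_0[E]\le2\delta$ and $\mathbb P_k[E]\ge1/2$. If $A_\rho$ is $(\varepsilon,\delta)$-DP, then (2.1) gives $1\le6k\delta e^{k\varepsilon}$. Since $a^2H\ge\delta$, we have $k\lesssim\sqrt{\ell/\delta}$, and so $6k\delta\le\delta^{1/3}$ for small $\delta$. Therefore
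$$\varepsilon\ge\frac{\ell}{3k}\gtrsim\min\{\ell,\ a\sqrt{H\ell}\}.$$
This proves Theorem 4.1. ∎

## 5 Extensions

### 5.1 Exact tightness of composition

Once the domain may be chosen freely, we can remove both the constant factor and the restrictions on the parameters. The reason is that every instance can be simulated by one whose average contains a record of the run.

**Theorem 5.1 (An exact average reveals its terms).** *Fix any parameters and any real weights. The exact average $A_0$ is $(\varepsilon,\delta)$-DP on all instances if and only if the unordered list*
$$\mathcal L:=\{(w_t,\omega_t):\ w_t\ne0\}$$
*is $(\varepsilon,\delta)$-DP on all instances. The same holds for $(\alpha,\varepsilon)$-RDP.*

The weights of an EMA are distinct and nonzero, so in that case $\mathcal L$ determines the entire trajectory.

*Proof.* One direction is post-processing. For the other, fix an instance in $\mathbb R^d$, translated so that $x_0=0$. We construct instances whose averages can be decoded into arbitrarily good approximations of $\mathcal L$.

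*Construction.* Append $m$ blocks of $d+1$ coordinates each. For small $\gamma>0$ and $x\in\mathcal K$, let $\iota_j(x)$ be the vector that has

- $(1-\gamma)x$ in the original coordinates,
- $(\gamma,\gamma^2x)$ in block $j$, and
- zero in all other blocks.

Let $\tilde{\mathcal K}$ be the convex hull of the sets $\iota_j(\mathcal K)$, and initialize at $\iota_1(0)$. The squared diameter of $\tilde{\mathcal K}$ is at most $(1-\gamma)^2\Delta^2+O(\gamma^2)$, which is below $\Delta^2$ for small $\gamma$. Keep the original losses, which ignore the new coordinates. Since $(1-\gamma)\mathcal K\subset\mathcal K$, this is a valid instance.

*Each projection uses one block.* Fix the batches and all the noise, and let $\gamma\to0$. Let $g_{t,j}$ be the step-$t$ noise in the first coordinate of block $j$. Let $j_t$ be the almost surely unique index that maximizes $g_{t,j}$.

Let $y$ be the point to be projected in step $t$, and let $\pi=\iota_{j_t}(x_t^\gamma)$ be its projection onto the convex set $\iota_{j_t}(\mathcal K)$. In the new coordinates, $y-\pi$ equals the noise plus $O(\gamma)$. So for $j\ne j_t$, uniformly in $x\in\mathcal K$,
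$$\begin{aligned}\langle y-\pi,\ \iota_j(x)-\pi\rangle&=\langle y-\pi,\ \iota_{j_t}(x)-\pi\rangle+\langle y-\pi,\ \iota_j(x)-\iota_{j_t}(x)\rangle\\&\le\gamma\,(g_{t,j}-g_{t,j_t})+O(\gamma^2).\end{aligned}$$
This is negative for small $\gamma$. Hence $\pi$ is the projection of $y$ onto all of $\tilde{\mathcal K}$.

Let $y'$ be the original coordinates of $y$, and let $y''$ be the last $d$ coordinates of its block $j_t$. Completing the square gives
$$x_t^\gamma=\Pi_{\mathcal K}\Big[\frac{(1-\gamma)y'+\gamma^2y''}{(1-\gamma)^2+\gamma^4}\Big].$$
By induction and continuity of the gradients, $x_t^\gamma$ converges almost surely to the iterate $x_t$ of the original instance.

*Decoding.* The indices $j_t$ are independent and uniform, so they are distinct with probability at least $1-T^2/m$. In that case block $j_t$ of the average equals $w_t(\gamma,\gamma^2x_t^\gamma)$, and the remaining blocks vanish. The nonzero blocks therefore reveal the pairs $(w_t,x_t^\gamma)$.

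Letting $\gamma\to0$ and then $m\to\infty$, the decoded list converges in distribution to $\mathcal L$ on every dataset. The $(\varepsilon,\delta)$ inequality passes to this limit, since it can be tested on continuous $[0,1]$-valued functions. So does an RDP bound, by weak lower semicontinuity of $\mathcal D_\alpha$ [vEH14]. ∎

**Corollary 5.2.** *Suppose that $S$ weights are nonzero, and let $q=b/n$ and $\mu=2L/(b\sigma)$. Any DP or RDP guarantee that holds for $A_0$ on all instances also holds for the pair of distributions*
$$\mathcal N(0,1)^{\otimes S}\qquad\text{and}\qquad\big((1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)\big)^{\otimes S}.$$
*In particular, if $b=n$ and $S=T$, the optimal RDP parameter is exactly $2\alpha a^2T$, for every $\alpha>1$ and every $D>0$.*

*Proof.* Take the Euclidean ball of radius $r=\Delta/2$ in $\mathbb R^d$, and start at its center. In one dataset, give every record the loss $L\langle e_1,\omega\rangle$. In the other, negate one record's loss. Let $I_t$ indicate that a negated loss is in batch $t$.

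As $d\to\infty$, the point to be projected has norm $(1+o(1))\sqrt d$. By induction on $t$, we have $x_{t,1}\to0$ and
$$\frac{\sqrt d}{r}\,x_{t,1}+\frac L\sigma\ \longrightarrow\ Z_{t,1}+\mu I_t$$
in probability. These limits are independent and identically distributed. So putting the entries of $\mathcal L$ in random order recovers the stated product laws in the limit. Now apply Theorem 5.1.

If $b=n$ and $S=T$, the two product laws have divergence $\alpha T\mu^2/2=2\alpha a^2T$. Composition gives the same value as an upper bound. ∎

### 5.2 Damped updates

Consider the relaxed iteration
$$\omega_t=\lambda\omega_{t-1}+(1-\lambda)\pi_t,\qquad\pi_t=\Pi_{\mathcal K}\big[\omega_{t-1}-\eta(G_t+\mathcal N(0,\sigma^2I))\big].$$
The case $\lambda=0$ is Noisy-SGD. For every $\lambda\in(0,1)$, the iterates still lie in $\mathcal K$, and each update is still a contraction given its batch and noise.

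**Corollary 5.3.** *For every $\lambda\in(0,1)$, the last iterate $\omega_T$ has the same worst-case DP and RDP guarantees as $(\pi_1,\dots,\pi_T)$. For full batches, its optimal RDP parameter is exactly $2\alpha a^2T$.*

*Proof.* The vector $\omega_T-\lambda^T\omega_0$ is the exact EMA of the points $\pi_t$. The proof of Theorem 5.1 uses two facts about the previous iterate: its new coordinates are $O(\gamma)$, and its original coordinates converge to those of the original run. The proof of Corollary 5.2 uses that it is bounded and that its first coordinate tends to zero. All these facts are preserved by convex combinations. So both proofs apply with $\pi_t$ in place of the projected iterates. ∎

### 5.3 The Euclidean ball

On a round domain, consecutive iterates receive noise along different tangent planes. Together, these directions blur the average as if it had been reported at finite precision.

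**Theorem 5.4 (Convergent privacy on the ball).** *Let $\mathcal K$ be a Euclidean ball of diameter $D$ in dimension $d\ge2$. Consider the EMA with $h\ge2$ and $T\ge2$. For $\delta\in(0,1)$, put*
$$\Gamma:=d+\Delta+\frac1\Delta+\frac L\sigma+\frac1\delta,\qquad\rho:=\frac1{2h\Gamma^{19}}.$$
*Then $\operatorname{TV}(A_0,A_\rho)\lesssim\delta$ on every dataset.*

Consequently, if $A_\rho$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, then $A_0$ is $(\varepsilon,O(\delta))$-DP. The exact average thus inherits (1.1) with $p\asymp\log(h\Gamma)$, which does not depend on $T$.

The proof reduces to the following planar statement, proved in Appendix A.

**Lemma 5.5.** *Let the angles $(\vartheta_1,\vartheta_2)$ have a density on the torus whose logarithm is $\Lambda$-Lipschitz, where $\Lambda\ge1$. Let $B=l_1e^{i\vartheta_1}+l_2e^{i\vartheta_2}$, where $l_1,l_2\ge l>0$. Then $\operatorname{TV}(B,B+v)\lesssim\Lambda^2(|v|/l)^{1/3}$ for all $v\in\mathbb C$.*

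*Proof of Theorem 5.4.* Center the ball at the origin. Since $\mathbb P[\|\xi\|>\Gamma]\le d/\Gamma^2\le\delta$, it suffices to prove $\operatorname{TV}(A_0,A_0+v)\lesssim\delta$ for each fixed $v$ with $\|v\|\le\rho\Gamma$. Identify a two-dimensional subspace containing $v$ with $\mathbb C$.

Condition on the run up to time $T-2$ and on the last two batches. The last two points to be projected, $Y_1$ and $Y_2$, have joint density proportional to
$$\exp\Big(-\tfrac12\|Y_1-y_0\|^2-\tfrac12\|Y_2-\psi(\Pi_{\mathcal K}Y_1)\|^2\Big).$$
Here $y_0$ is fixed, and the gradient step $\psi$ is a contraction because $\eta\le2/M$. Both $y_0$ and the values of $\psi$ on $\mathcal K$ have norm at most $\Gamma$.

Write the planar component of $Y_j$ as $u_je^{i\vartheta_j}$. Condition further on $u_1,u_2$ and on both orthogonal components. Except with probability $O(\delta)$, the conditioned values satisfy $\|Y_j\|\le2\Gamma$ and $u_j\ge\sqrt\delta$. In that case, the logarithm of the conditional density of the two angles is $O(\Gamma^2)$-Lipschitz.

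The projection multiplies $Y_j$ by a factor that is at least $1/(4\Gamma^2)$ and does not depend on the angles. The last two weights are at least $1/(2h)$. So $A_0$ is a constant plus $l_1e^{i\vartheta_1}+l_2e^{i\vartheta_2}$, with $l_1,l_2\ge1/(8h\Gamma^3)$. By Lemma 5.5, the conditional total variation distance is
$$O\big(\Gamma^4(h\Gamma^4\rho)^{1/3}\big)=O(1/\Gamma)=O(\delta).$$
Averaging over the conditioning completes the proof. ∎

## 6 Discussion

Averaging is not a free post-processing step in a hidden-state analysis. Theorem 3.1 offers two repairs: truncate the average to a finite window, or add a small amount of noise to it. Several questions remain.

- *Smaller dimension?* We have not optimized the exponent in $d\ge(T/\delta)^{20}$. The counting attack suggests that $d$ nearly linear in $T$ should suffice, but we have not proved this.
- *Which domains are safe?* The $\ell_1$ and $\ell_2$ balls behave very differently. Is there a geometric parameter of $\mathcal K$ that determines the privacy of an exact moving average?
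- *Very small batches?* Theorem 4.1 needs $b\gtrsim\sqrt{\log(T/\delta)}$, whereas Theorem 5.1 allows all batch sizes but uses unlimited precision. Does (1.2) hold on a standard domain for constant $b$?

## Appendix A: Proof of Lemma 5.5

Put $\kappa=(|v|/l)^{1/3}$. We may assume that $\kappa$ is below a small universal constant, since otherwise the claim is trivial.

Let $f$ be the density of the angles, and let $s=\sin(\vartheta_2-\vartheta_1)$. Within distance $1/\Lambda$ of any point, $f$ changes by a factor of at most $e$. Hence $f\lesssim\Lambda^2$, and so $\mathbb P[|s|<\kappa]\lesssim\Lambda^2\kappa$.

The map $(\vartheta_1,\vartheta_2)\mapsto B$ has Jacobian determinant $l_1l_2s$. The inverse of its derivative has norm at most $\sqrt2/(l|s|)$. The map is injective on each of the sets $\{s>0\}$ and $\{s<0\}$, because a triangle on a given base is determined by its side lengths and orientation. Thus $B$ has density $g=g_++g_-$, where $g_\pm$ equals $f/(l_1l_2|s|)$ at the preimage in the corresponding set, and is zero if there is no such preimage.

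Take a point of the torus with $|s|\ge\kappa$, and let $z$ be its image. Lift the segment from $z$ to $z+v$, starting at that point. As long as $|s|\ge\kappa/2$, the lifted path has length $O(|v|/(l\kappa))=O(\kappa^2)$. So $|s|$ never falls to $\kappa/2$, and the whole segment lifts.

Along the lift, $\log f$ changes by $O(\Lambda\kappa^2)$ and $\log|s|$ changes by $O(\kappa)$. For the corresponding sign, this gives $g_\pm(z+v)\ge(1-O(\Lambda\kappa))\,g_\pm(z)$. Therefore
$$\operatorname{TV}(B,B+v)=\int\big(g(z)-g(z+v)\big)_+\,dz\le\mathbb P[|s|<\kappa]+O(\Lambda\kappa)\lesssim\Lambda^2\kappa .\qquad∎$$
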